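\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ed}{\mathsf{ED}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Det}{\mathsf{Det}}
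\newcommand{\mrk}{\mathsf{Watermark}}
\newcommand{\detect}{\mathsf{Detect}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\method}{\textsc{Refresh}}

\title{Unlearnable Watermarks at No Asymptotic Cost in Edit Robustness,\\ from Permuted Reed--Solomon Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A text watermark that reuses one green list is hard to edit away, but its key can be learned from its outputs. We show that for long texts and edit attacks this tradeoff can be removed, assuming pseudorandom functions and the pseudorandomness of permuted noisy Reed--Solomon codewords. Take any watermark with a fixed block length, a fixed key length and a small enough constant false positive rate. We compile it into a stateless polynomial-time watermark whose generator and detector, taken together, are indistinguishable from a scheme that draws an independent key for every block and logs all the keys. At security parameter $\lambda$, the certified edit radius of any excerpt of $n=\Omega(\lambda\log\lambda)$ tokens is at least the sum of the radii of its blocks minus $\theta n$, for an arbitrarily small constant $\theta$. This holds even against an attacker who has the key. Bounds on the logit perturbation are preserved, and distortion-free watermarks become undetectable.

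Under the same assumptions we obtain an unlearnable version of Unigram-Watermark. We also obtain an undetectable watermark that moves logits by at most $\delta$ and, at any constant entropy rate, tolerates an edit rate $\Omega(\delta/\log(2/\delta))$, which is optimal in $\delta$ up to the logarithm. Finally, we determine the optimal edit rate of undetectable watermarks for each model with bounded context and positive finite-precision probabilities. The polynomial running times have very large exponents, so these are feasibility results.
\end{abstract}

\tableofcontents

\section{Introduction}

A language model watermark is used many times under one secret key. Users can edit each response, and they can also collect responses and study them. The usual defenses against these two threats pull in opposite directions.

Statistical watermarks raise the logits of a secret green list of tokens \citep{kgw}. Zhao, Ananth, Li and Wang \citep{zhao} use the same list at every position. Their Unigram-Watermark perturbs each next-token distribution only slightly, and it certifies that a number of edits proportional to the excess of green tokens cannot remove the mark. However, every response is further evidence about the same list. Such evidence has been used to imitate and to remove watermarks \citep{gu,jovanovic}. Zhao et al.\ end with three problems: to construct unlearnable watermarks, to understand the tradeoff between robustness and learnability, and to unify statistical and cryptographic watermarks.

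Cryptographic watermarks are undetectable without the key \citep{cgz}, and pseudorandom codes can make them robust \citep{cg,gm,cggmw,mmp}. Each of these constructions is tied to its own way of writing a codeword into text, and its robustness must be analyzed from scratch. They leave open whether hiding the key must cost some of the robustness that a simple, learnable scheme would have.

We show that, as far as the asymptotic edit rate is concerned, it costs nothing. Zhao et al.\ mention in passing that the green list could be refreshed from time to time. We refresh the key after every constant number of tokens, and we show how a detector that stores nothing about past responses can recover the keys from edited text. All statements below concern a fixed vocabulary and texts of length $\Omega(\lambda\log\lambda)$. The constructions rely on Assumption~\ref{as:prs}.

\begin{enumerate}[leftmargin=*]
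\item \textbf{A general compiler.} \method{} accepts any block watermark with a sufficiently small constant Type I error. The result has exponentially small Type I error and keeps the bound on the logit perturbation. The certified radii of the blocks add up, with an arbitrarily small loss in rate (Theorem~\ref{thm:robust}). Even with access to the detector, an efficient attacker cannot tell it from a scheme with independent one-time keys (Theorem~\ref{thm:unlearn}).
\item \textbf{No asymptotic tradeoff.} Suppose that watermarks with single-use keys achieve some edit rate, with vanishing errors, after every history of every model in a class. Then unlearnable watermarks achieve every smaller rate on that class (Theorem~\ref{thm:notradeoff}). Corollary~\ref{cor:unigram} gives the explicit certificate for Unigram-Watermark.
\item \textbf{Both kinds of quality guarantee at once.} We give an undetectable watermark that, for every key, moves logits by at most $\delta\le1$. If $1-\|p_t\|_2^2$ averages at least $a$ along an excerpt, it tolerates an edit rate $\Omega(\delta a^2/\log(2/(\delta a)))$ (Theorem~\ref{thm:both}). The homophily assumption of \citep{zhao} is not needed. On memoryless models no watermark with this logit bound exceeds $\delta/4$.
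\item \textbf{The exact rate of a given model.} For each model with bounded context and positive finite-precision probabilities, we give an undetectable watermark whose removal takes essentially as many edits as turning the response into the best text chosen in advance. This is optimal (Theorem~\ref{thm:exact}).
\end{enumerate}

\textbf{Related work.} The closest work is by Christ, Golowich, Gunn, Moitra and Wichs \citep{cggmw}. They introduced the type of assumption we use, and they handle edits by list recovery from short pieces of text, an idea we adopt. Their undetectable watermark tolerates an edit rate $\tilde\Omega(h^7)$ at entropy rate $h$. Mazor, Morgan and Pass \citep{mmp} obtain $\tilde\Omega(h^4)$ when a fraction $h$ of the tokens carry a bit of entropy. In our construction a code symbol is a tuple of keys for an arbitrary watermark, and the lists come from that watermark's detector. This is why its robustness is inherited. Our notion of unlearnability and our re-encoding check follow the ideal pseudorandom codes of Alrabiah et al.\ \citep{ideal}. Appendix~\ref{app:related} gives further comparisons and credits.

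\section{Problem setup and method}

\textbf{Language models.} The vocabulary $\cV$ has a fixed size $N\ge2$. A model $\cM$ maps a history, meaning a prompt and the tokens generated so far, to a next-token distribution $p_t$. The probabilities are rational and computable in polynomial time. We write $\ed(y,u)$ for the least number of insertions, deletions and substitutions that turn $y$ into $u$. An \emph{excerpt} is a contiguous substring of a response.

The security parameter $\lambda$ ranges over powers of two. All other parameters are constants unless they are defined in terms of $\lambda$, and all claims are for sufficiently large $\lambda$. Efficient means probabilistic polynomial time in $\lambda$, and negligible means $\lambda^{-\omega(1)}$. We ignore the exponentially small error of sampling rational distributions from fair bits.

\subsection{Definitions}

\begin{definition}[Quality]
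A distribution $\hat p$ is \emph{$\delta$-close} to $p$ if $\hat p(v)\propto p(v)e^{\psi(v)}$ for some $\psi:\cV\to[0,\delta]$. A watermark is $\delta$-close if, conditionally on any key and any history, its next-token distribution is $\delta$-close to that of the model.
\end{definition}

This bounded-range property is the one from which \citep[Theorem 3.1]{zhao} derives its R\'enyi divergence bounds.

\begin{definition}[Block watermark]\label{def:block}
A \emph{block watermark} has a block length $\ell$, a key space $\cK=\{0,1\}^\kappa$ with $\kappa\geq1$, and two procedures.
\begin{itemize}[leftmargin=*]
\item $\Gen(z,\cM,h)$ uses the key $z$ to sample $\ell$ tokens after the history $h$, in time polynomial in $|h|$.
\item $\Det(z,u)\in\{0,1\}$ depends only on the key and the text, and is $0$ when $|u|>2\ell$.
\end{itemize}
It has \emph{Type I error $\alpha$} if $\P_z[\Det(z,u)=1]\le\alpha$ for every fixed $u$ and uniform $z$. The \emph{radius} of a block $w\in\cV^\ell$ is
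\[
\eta(z,w)=\min\bigl\{\ell,\ \min\{\ed(w,u):\Det(z,u)=0\}\bigr\}.
\]
It is \emph{distortion-free} if, for every history and uniform $z$, its output has the law of the next $\ell$ tokens of $\cM$.
\end{definition}

The radius is the best certificate allowed by the security property in \citep[Definition 2.2]{zhao}, capped at $\ell$. Rejecting texts longer than $2\ell$ does not change it. A block watermark need not be secure when its key is used twice, and its cost may grow arbitrarily with $\ell$.

\subsection{Threat models}

\textbf{The editor} has unbounded computing power and knows the secret key. For the final detector $\detect$ and an excerpt $y$, we measure robustness by
\[
R(y)=\min\{\ed(y,u):\detect(u)=0\}.
\]

\textbf{The learner} is efficient and does not know the secret key. It adaptively requests responses of polynomial length to prompts of its choice, and it may submit texts to the detector. We even give it the block keys behind every response that it receives. Our guarantee against the learner uses the following assumption, in which $\F$ is the field with $\lambda$ elements.

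\begin{assumption}[Permuted Reed--Solomon codes]\label{as:prs}
Pseudorandom functions exist. In addition, the following holds for all constants $c\in(0,1/5]$ and $\nu\in(0,1)$. Draw a uniform bijection $\sigma:[\lambda]\to\F$ and independent uniform permutations $\pi_1,\dots,\pi_\lambda$ of $\F$, and keep them secret. To produce a sample, draw a uniform $f\in\F[X]$ of degree less than $\lfloor\lambda^c\rfloor$, form $(\pi_j(f(\sigma(j))))_{j\in[\lambda]}$, and replace each entry independently, with probability $\nu$, by a uniform element. Then any polynomial number of samples is computationally indistinguishable from as many independent uniform elements of $\F^\lambda$.
\end{assumption}

This is the permuted codes assumption of \citep[Definition 3.1]{cggmw} for full-length Reed--Solomon codes. Their Conjecture 3.2 singles out the exponent $1/5$, whereas we need smaller constant exponents. We assume nothing about other codes or about subexponential security.

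\subsection{Method}\label{sec:method}

Fix a rational $\theta\in(0,1)$, a block watermark, and an integer $1\le\Delta\le\lceil\theta\ell\rceil$ such that
\begin{equation}\label{eq:alpha}
\alpha\le\Bigl(\frac{\Delta}{33\ell}\Bigr)^{1/\theta}.
\end{equation}
Unless we say otherwise, $\Delta=\lceil\theta\ell\rceil$. It then suffices that $\alpha\le(\theta/33)^{1/\theta}$, whatever $\ell$ and $\kappa$ are. Put
\[
b=5\log_2\lambda,\qquad L=\lambda b\ell,\qquad n_0=2L/\theta=O(\lambda\log\lambda).
\]
A response is divided into \emph{frames} of $L$ tokens. A frame has $\lambda$ \emph{segments}, and a segment has $b$ blocks. The block keys of a frame form its \emph{schedule} $Z=(Z_1,\dots,Z_\lambda)\in(\cK^b)^\lambda$. A \emph{window} is a string of length at most $2L$.

\begin{definition}[Lists and matches]\label{def:match}
For a window $v$, the list $\cL(v)$ consists of all $(z_1,\dots,z_b)\in\cK^b$ with the following property. There are integers $0\le i_0\le\dots\le i_b\le|v|$, all congruent modulo $\Delta$ and with $i_b-i_0\le2b\ell$, such that
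\[
\Det(z_j,\,v_{i_{j-1}+1}\cdots v_{i_j})=1\quad\text{for at least $\theta b$ indices }j\in[b].
\]
A text $u$ \emph{matches} a schedule $Z$ if some window $v$ that is a substring of $u$ has $Z_j\in\cL(v)$ for at least $\theta\lambda$ indices $j\in[\lambda]$.
\end{definition}

\begin{definition}[Unlearnability]\label{def:unlearn}
The \emph{one-time scheme} draws an independent uniform schedule for every frame, writes it in a log, and runs $\Gen$ with its keys. Its detector accepts a text exactly when the text matches a logged schedule. A scheme is \emph{unlearnable} if no learner can distinguish its generator and detector from those of the one-time scheme with non-negligible advantage.
\end{definition}

The one-time scheme has no long-term secret, and different responses use independent keys. Under this definition, pooling responses therefore helps an efficient attacker no more than it would against single-use keys, whether the aim is removal or imitation. Following \citep{cgz}, we call a scheme \emph{undetectable} if an efficient user who sees only the generated texts cannot distinguish it from $\cM$.

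\method{} replaces the log by a code. Put
\[
s=5\kappa,\qquad D=\lfloor\lambda^{1/(2s+2)}\rfloor,\qquad T=\frac{\theta\lambda}{4M},\qquad d=\Bigl\lfloor\frac{T}{sD}\Bigr\rfloor,
\]
where $M$ is the least power of two with $M\ge4s/\theta$. Note that $|\F^s|=|\cK^b|$. Fix a constant $\nu\le\theta/(4s)$ that is a power of $1/2$, and a partition of $\F$ into $M$ classes of equal size. Let $\mathcal P$ be the space of polynomials over $\F$ in $s+1$ variables with degree less than $d$ in each variable. The \emph{closure} $\cl(S)$ of $S\subseteq\F^{s+1}$ is the set of common zeros in $\F^{s+1}$ of all members of $\mathcal P$ that vanish on $S$.

\begin{algorithm}[tbh]
\caption{\method: $\mrk$}\label{alg:wm}
\begin{algorithmic}[1]
\STATE \textbf{Secret key:} independent uniform bijections $\sigma:[\lambda]\to\F$ and $\Pi_1,\dots,\Pi_\lambda:\F^s\to\cK^b$, and a pseudorandom function $\Phi$.
\FOR{each frame of the response}
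\STATE Draw a uniform polynomial $f_1\in\F[X]$ of degree less than $D$, called the \emph{nonce}.
\STATE With $\Phi(f_1)$ as the random tape, draw independent uniform $f_2,\dots,f_s$ of degree less than $D$, and vectors $e_1,\dots,e_\lambda\in\F^s$ whose entries are independently uniform with probability $\nu$ and zero otherwise.
\STATE If more than $\theta\lambda/2$ of the $e_j$ are nonzero, reset all of them to zero.
\STATE With $f=(f_1,\dots,f_s)$, let $Z_j(f_1)=\Pi_j\bigl(f(\sigma(j))+e_j\bigr)$ for $j\in[\lambda]$.
\STATE Run $\Gen$ block by block with the keys of $Z(f_1)$, stopping when the response ends.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[tbh]
\caption{\method: $\detect$}\label{alg:det}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a text $u$ and the secret key.
\FOR{each window $v$ in $u$ and each sequence $(A_1,\dots,A_s)$ of distinct classes}
\STATE Let $Y=\{(\sigma(j),\Pi_j^{-1}(z)):j\in[\lambda],\ z\in\cL(v)\}$ and $C_0=\F^{s+1}$.
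\STATE For $i=1,\dots,s$, let $S_i=C_{i-1}\cap Y\cap(A_i\times\F^s)$ and $C_i=\cl(S_i)$.
\IF{$|S_s|\le\lambda^{3/2}$}
\STATE Project $S_s$ to its first two coordinates. Find all $f_1$ of degree less than $D$ whose graph contains at least $T$ projected points (Lemma~\ref{lem:gs}).
\STATE \textbf{Return} $1$ if one of them has $Z_j(f_1)\in\cL(v)$ for at least $\theta\lambda$ indices $j$.
\ENDIF
\ENDFOR
\STATE \textbf{Return} $0$.
\end{algorithmic}
\end{algorithm}

Membership in $\cL(v)$ is decided by dynamic programming, and closures are computed by linear algebra. The key size and the detection time per token are thus $\lambda^{O(\kappa)}$. If a text is accepted, so is every text that contains it.

\textbf{Why not keep a table of schedules?} Trying every entry of a table of size $m$ takes time $m$, while entries begin to repeat after about $\sqrt m$ frames. We need superpolynomially many schedules and a detector that does not enumerate them.

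\textbf{Why is decoding hard?} A block may reveal very little about its key. The list $\cL(v)$ can contain $\lambda^{s-3}$ of the $\lambda^s$ symbols, far too many for direct Reed--Solomon list decoding. The loop over $i$ in Algorithm~\ref{alg:det} is a sieve. Taking a closure recovers the entire curve $x\mapsto f(x)$ from the surviving points, and enlarges the set by a factor of at most $\lambda$. Intersecting with the lists of an unused class then keeps about a $\lambda^{-3}$ fraction at most. After $s$ rounds ordinary list decoding applies.

\section{Main theoretical results}\label{sec:main}

Throughout this section the block watermark satisfies \eqref{eq:alpha}. The first three theorems are unconditional. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Quality guarantee of \method}

\begin{theorem}\label{thm:quality}
If the block watermark is $\delta$-close, then so is \method.
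\end{theorem}

\subsection{Type I error of \method}

\begin{theorem}\label{thm:type1}
For every fixed text $u$, the probability over the secret key that $\detect(u)=1$ is at most $(|u|+1)^2\,2^{-\lambda}$.
\end{theorem}

\subsection{Security property of \method}

\begin{theorem}[Radii add]\label{thm:robust}
With probability at least $1-2^{-\lambda}$, the secret key has the following properties, simultaneously for all models, all prompts and all responses that Algorithm~\ref{alg:wm} can produce.
\begin{enumerate}[leftmargin=*]
\item Let $y$ be an excerpt of $n\ge n_0$ tokens whose complete blocks are $w_1,\dots,w_m$, with keys $z_1,\dots,z_m$. Then
\[
R(y)\ \ge\ \sum_{i=1}^m\eta(z_i,w_i)-5\theta n .
\]
\item Suppose that \eqref{eq:alpha} holds with $\Delta=1$ and that this value is used. Replace each block of a complete frame by an arbitrary string of length at most $2\ell$. If $\Det$ accepts at least a fraction $2\theta$ of these strings under their own block keys, then $\detect$ accepts their concatenation.
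\end{enumerate}
\end{theorem}

\begin{remark}[Other attacks]
The second statement does not mention edit distance. If the block watermark often survives a block-by-block paraphrase or translation, then \method{} survives it too.
\end{remark}

\subsection{Unlearnability of \method}

\begin{theorem}\label{thm:unlearn}
Under Assumption~\ref{as:prs}, \method{} is unlearnable. If the block watermark is distortion-free, then \method{} is also undetectable.
\end{theorem}

\subsection{Type II error and the absence of a tradeoff}

Call $\varepsilon\in(0,1]$ a \emph{single-use edit rate} for a class of models if, for every $\beta>0$, some block watermark has Type I error at most $\beta$ and satisfies
\[
\P\bigl[\eta(z,w)\ge\varepsilon\ell\ ;\ z\text{ uniform},\ w\sim\Gen(z,\cM,h)\bigr]\ge1-\beta
\]
for every $\cM$ in the class and every history $h$. These block watermarks may reveal their whole key in one output.

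\begin{theorem}\label{thm:notradeoff}
Suppose that Assumption~\ref{as:prs} holds, that $\varepsilon$ is a single-use edit rate for a class of models, and that $0<\varepsilon'<\varepsilon$. Then some instance of \method{} is unlearnable and has the following property for every model in the class and every learner. Except with negligible probability, every excerpt $y$ of length $n\ge n_0$ of every response has $R(y)>\varepsilon'n$. The instance is $\delta$-close if the block watermarks are, and it is undetectable if they are distortion-free.
\end{theorem}

\begin{remark}
The class may consist of one model, and we do not need to know its best rate. Any improvement in the edit rate of single-use watermarks carries over to unlearnable ones.
\end{remark}

\section{Instantiations}\label{sec:inst}

The proofs for this section are in Appendix~\ref{app:inst}.

\subsection{An unlearnable Unigram-Watermark}

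Let a block key color each token green with probability $1/2$, independently, and let $\Gen$ add $\delta$ to the green logits. For an excerpt $y$ made of whole blocks, let $|y|_G$ count the tokens that are green under their block's key. Let $\mathrm{rep}_B(y)$ count the positions whose token has already occurred at least $B$ times in the same block.

\begin{corollary}\label{cor:unigram}
Let $B\ge1$ be an integer and $\ell\ge B\theta^{-3}\ln(33/\theta)$. There is a block detector for which \method{} is $\delta$-close, is unlearnable under Assumption~\ref{as:prs}, and with probability at least $1-2^{-\lambda}$ over its key satisfies
\[
R(y)\ \ge\ |y|_G-\frac n2-\frac{\mathrm{rep}_B(y)}2-6\theta n
\]
for every excerpt of $n\ge n_0$ tokens made of whole blocks.
\end{corollary}

For comparison, an editor who knows the fixed list of the original scheme makes its $z$-score nonpositive with $\lceil|y|_G-n/2\rceil$ substitutions. Repeated tokens also enter the guarantees of \citep{zhao}, through the detection threshold.

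\subsection{A watermark that is both statistical and cryptographic}

Write $a_t=1-\|p_t\|_2^2$ for the probability that two independent draws of the next token differ. This is the notion of entropy used in \citep{zhao}. We evaluate it along the generated text.

\begin{theorem}\label{thm:both}
There is an absolute constant $c_0>0$ such that the following holds under Assumption~\ref{as:prs}. For all rational $\delta,a\in(0,1]$, some instance of \method{} is $\delta$-close, unlearnable and undetectable. It calls the model once per token, and its detector does not depend on the model. For every model and every learner, except with negligible probability, every excerpt $y$ of length $n\ge n_0$ on which $a_t$ averages at least $a$ satisfies
\[
R(y)\ \ge\ \frac{c_0\,\delta a^2}{\ln(2/(\delta a))}\,n .
\]
\end{theorem}

For fixed $a$, only the logarithm can be improved in the dependence on $\delta$.

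\begin{proposition}\label{prop:upper}
Let $\cM$ generate independent, identically distributed tokens. Consider any $\delta$-close watermark that accepts each fixed text of length $n$ with probability at most $\alpha'$. For every $\xi>0$, a response $y$ of length $n$ has $R(y)\le(\delta/4+\xi)n$ with probability at least $1-\alpha'-e^{-2\xi^2n}$.
\end{proposition}

\subsection{The exact edit rate of a bounded-context model}

Suppose that $p_t$ depends only on the last $W$ tokens, with short prompts padded, and that all its entries are positive multiples of $2^{-P}$. Here $W$ and $P$ are constants. Write $\E_c$ for expectation over text $Y$ generated from the context $c\in\cV^W$, and define
\[
\varepsilon_\cM=\lim_{n\to\infty}\frac1n\,\min_{u}\ \max_{c\in\cV^W}\E_c\,\ed(Y_{1:n},u).
\]
This is the cost per token of turning the response into a text that was chosen without seeing it.

\begin{theorem}\label{thm:exact}
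For every such model the limit exists, and the following hold.
\begin{enumerate}[leftmargin=*]
\item Under Assumption~\ref{as:prs}, for every $0<\varepsilon<\varepsilon_\cM$ some instance of \method{} for $\cM$ is unlearnable and undetectable and, with probability at least $1-2^{-\lambda}$ over its key, has $R(y)>\varepsilon n$ for every excerpt of length $n\ge n_0$. Its detector depends on $\cM$ but not on the prompt.
\item Let $\varepsilon>\varepsilon_\cM$. For every undetectable watermark for $\cM$ with negligible Type I error, a response $y$ of polynomial length $n\ge\lambda$ has $R(y)\le\varepsilon n$ except with negligible probability.
\end{enumerate}
\end{theorem}

\section{Conclusion and discussion}

Under Assumption~\ref{as:prs}, asymptotic edit robustness and resistance to learning can be designed separately. One may optimize a watermark as if its key were used once, and then make it safe to reuse with an arbitrarily small loss in edit rate.

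\textbf{The assumption.} Assumption~\ref{as:prs} is recent and is not a standard one. Some structured assumption appears hard to avoid. Applied to uniform bits, Theorem~\ref{thm:both} gives a binary pseudorandom code with constant error tolerance, and such codes have no black-box construction from random oracles \citep{ggw,dmr}. The distinguisher of Liu and Sakzad \citep{liu} for permuted Reed--Solomon codes needs superpolynomially many samples.

\textbf{Limitations.} The running time is $\lambda^{O(\kappa)}$, and the degree $D$ is a very small power of $\lambda$. The scheme is not practical, and we make no claim about short texts. \method{} does not inherit the invariance of Unigram-Watermark under arbitrary token shuffling. Unlearnability does not prevent an attacker from altering one genuine response and keeping its mark, since the one-time scheme allows that as well. We do not claim robustness to unrestricted rewriting; see \citep{sand}.

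\textbf{Future work.} It would be valuable to have a compiler whose exponent does not depend on $\kappa$, or one based on a standard assumption. We also do not know whether the logarithm and the second factor of $a$ in Theorem~\ref{thm:both} are necessary.

\appendix

\section{More on related work}\label{app:related}

\textbf{Pseudorandom codes.} Christ and Gunn \citep{cg} introduced the idea of driving a sampler with a pseudorandom codeword. Golowich and Moitra \citep{gm} handle adversarial edits over vocabularies that grow with $\lambda$. The watermark of \citep{cggmw} works over a fixed vocabulary and against attackers who hold the key. It uses a folded Reed--Solomon variant of the assumption. Our sieve lets us use independent samples of the plain code, at the price of a smaller degree.

On a fixed vocabulary, the parameter $a$ of Theorem~\ref{thm:both} is within a logarithmic factor of the Shannon entropy rate. The entropy conditions of \citep{cggmw,mmp} are stated through empirical entropy and are not identical to ours. With that caveat, the theorem lowers their exponents $7$ and $4$ to $2$ and adds $\delta$-closeness. The exponent of our running time is much larger than that of \citep{cggmw}.

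\textbf{Distortion-free watermarks.} The term, and detection by aligning a text with a sequence of keys, come from Kuditipudi et al.\ \citep{kthl}. The block watermark behind Theorem~\ref{thm:both} combines known devices: context-dependent green lists \citep{kgw}, a damped one-round tournament \citep{synthid}, and skipping repeated contexts \citep{hu}. The capped counts behind Corollary~\ref{cor:unigram} interpolate between the two detectors of \citep{zhao}.

\textbf{Algebraic decoding.} Coppersmith and Sudan \citep{cs} reconstruct curves from randomly corrupted points by multivariate linear algebra. Lemma~\ref{lem:closure} is an elementary individual-degree version of the closure inequality of Nie and Wang \citep{nw}. Iterating it gives a failure probability small enough for a union bound over all windows, which is what an editor who knows the key forces us to have.

\textbf{Limits and forgery.} Francati et al.\ \citep{francati} determine the limit of robustness to independent symbol corruption for the codes underlying watermarks. Theorem~\ref{thm:exact} concerns edits and a given language model. Lin, Shahabi and Song \citep{lss} study unforgeability, which is a different requirement from Definition~\ref{def:unlearn}.

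\section{Main theoretical results with proofs}\label{app:proofs}

\subsection{Quality guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:quality}]
A distribution $\hat p$ is $\delta$-close to $p$ exactly when $\hat p(v)p(v')\le e^\delta\hat p(v')p(v)$ for all $v,v'$. These constraints are linear in $\hat p$, so they define a convex set. Given the secret key and the history, the next-token distribution of \method{} is a mixture, over the current block key, of next-token distributions of $\Gen$. Each of these lies in the set.
\end{proof}

\subsection{Sparse lists and Type I error}

\begin{lemma}\label{lem:list}
Every window $v$ has $|\cL(v)|\le\lambda^{-3}|\cK^b|=\lambda^{s-3}$.
\end{lemma}

\begin{proof}
There are at most $2L+1$ choices of $i_0$ in Definition~\ref{def:match}. The numbers $(i_j-i_{j-1})/\Delta$ are $b$ nonnegative integers with sum at most $2b\ell/\Delta$. Since $\Delta\le\ell$, they can be chosen in at most
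\[
\binom{b+\lfloor2b\ell/\Delta\rfloor}{b}\le(3e\ell/\Delta)^b
\]
ways. For fixed boundaries and independent uniform keys, at least $\theta b$ pieces are accepted with probability at most $2^b\alpha^{\theta b}\le(2\Delta/(33\ell))^b$. As $6e/33<1/2$, the density of $\cL(v)$ is at most $(2L+1)2^{-b}=(2L+1)\lambda^{-5}\le\lambda^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:type1}]
Algorithm~\ref{alg:det} accepts only if $u$ matches $Z(f_1)$ for some nonce $f_1$. Fix $\sigma$, $\Phi$, a nonce and a window $v$. The list $\cL(v)$ does not depend on the secret key. Over the choice of the $\Pi_j$, the symbols $Z_j(f_1)$ are independent and uniform. By Lemma~\ref{lem:list}, at least $\theta\lambda$ of them lie in $\cL(v)$ with probability at most $2^\lambda\lambda^{-3\theta\lambda}$. There are $\lambda^D$ nonces and at most $(|u|+1)^2$ windows in $u$. Finally, $\lambda^D2^\lambda\lambda^{-3\theta\lambda}\le2^{-\lambda}$ because $D=o(\lambda)$.
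\end{proof}

\subsection{The sieve}

\begin{lemma}[Closures are small]\label{lem:closure}
Every $S\subseteq\F^{s+1}$ satisfies $|\cl(S)|\le(\lambda/d)^{s+1}|S|\le\lambda|S|$.
\end{lemma}

\begin{proof}
Associate with each point its evaluation functional on $\mathcal P$. A point lies in $\cl(S)$ exactly when its functional is in the span of the functionals of $S$. This span has dimension at most $|S|$.

Consider a grid $I_0\times\dots\times I_s$ with every $|I_i|=d$. By Lagrange interpolation in each variable, the functionals of its points are linearly independent. The grid therefore contains at most $|S|$ points of $\cl(S)$. A uniformly random grid contains any given point with probability $(d/\lambda)^{s+1}$, and taking expectations gives the first inequality. For the second, $\lambda/d=O(D)$, so $(\lambda/d)^{s+1}=O(\sqrt\lambda)$.
\end{proof}

\begin{lemma}[Closures complete curves]\label{lem:curve}
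Let $f=(f_1,\dots,f_s)$ have degrees less than $D$, and let $\Gamma=\{(x,f(x)):x\in\F\}$. If $|S\cap\Gamma|\ge T$, then $\Gamma\subseteq\cl(S)$.
\end{lemma}

\begin{proof}
Let $Q\in\mathcal P$ vanish on $S$. The polynomial $Q(X,f(X))$ has at least $T$ roots, and its degree is at most $(d-1)(1+s(D-1))\le(d-1)sD<T$. Hence it is zero.
\end{proof}

Call a secret key \emph{good} if $|S_s|\le\lambda^{3/2}$ in Algorithm~\ref{alg:det} for every window $v\in\cV^{\le2L}$ and every sequence of $s$ distinct classes.

\begin{lemma}\label{lem:good}
The secret key is good with probability at least $1-2^{-\lambda}$.
\end{lemma}

\begin{proof}
Fix $\sigma$, a window $v$ and classes $A_1,\dots,A_s$. The fibers of $Y$ above the different $x\in\F$ are independent uniform subsets of $\F^s$ of size $|\cL(v)|$. A uniform subset of density $\rho$ contains $m$ given elements with probability at most $\rho^m$. By Lemma~\ref{lem:list}, any $m$ distinct points therefore all lie in $Y$ with probability at most $\lambda^{-3m}$.

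Let $B_i=\max\{\lambda^{3/2},\lambda^{s+1-i}\}$. Then $B_{i-1}\le\lambda B_i$, $B_s=\lambda^{3/2}$ and $|C_0|\le\lambda B_0$. The set $C_{i-1}$ is determined by the fibers above $A_1\cup\dots\cup A_{i-1}$, so it is independent of the fibers above $A_i$. Condition on the earlier fibers, and suppose that $|C_{i-1}|\le\lambda B_{i-1}$. With $m=\lceil B_i\rceil$,
\[
\P[|S_i|\ge B_i]\le\binom{|C_{i-1}|}{m}\lambda^{-3m}\le\Bigl(\frac{e\lambda^2B_i}{m\lambda^3}\Bigr)^m\le\Bigl(\frac e\lambda\Bigr)^m\le2^{-\lambda^{3/2}}.
\]
If $|S_i|<B_i$, then $|C_i|\le\lambda B_i$ by Lemma~\ref{lem:closure}, and the induction continues. Thus $|S_s|>\lambda^{3/2}$ has probability at most $s2^{-\lambda^{3/2}}$.

There are at most $M^s$ sequences of classes and at most $N^{2L+1}=2^{O(\lambda\log\lambda)}$ windows. A union bound completes the proof.
\end{proof}

\begin{proposition}[Exact decoding]\label{prop:decode}
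If the key is good, then for every text $u$ we have $\detect(u)=1$ if and only if $u$ matches $Z(f_1)$ for some nonce $f_1$.
\end{proposition}

\begin{proof}
The algorithm verifies a match before it accepts. Conversely, let the window $v$ witness a match with $Z(f_1)$, and let $\Gamma$ be the curve derived from $f_1$. At most $\theta\lambda/2$ of the $e_j$ are nonzero, so $|\Gamma\cap Y|\ge\theta\lambda/2$.

Call a class \emph{rich} if at least $T$ points of $\Gamma\cap Y$ lie above it. The other classes account for at most $MT=\theta\lambda/4$ points, and a rich class accounts for at most $\lambda/M$. Hence there are at least $\theta M/4\ge s$ rich classes.

Consider an iteration in which $A_1,\dots,A_s$ are all rich. We have $\Gamma\subseteq C_0$. If $\Gamma\subseteq C_{i-1}$, then $|S_i\cap\Gamma|\ge T$, and Lemma~\ref{lem:curve} gives $\Gamma\subseteq C_i$. Thus $S_s$ contains at least $T$ points of $\Gamma$. They project to distinct points on the graph of $f_1$.

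Since the key is good, $|S_s|\le\lambda^{3/2}$. Also $D\le\lambda^{1/12}$ and $T=\Omega(\lambda)$, so $T>\sqrt{D\lambda^{3/2}}$. Lemma~\ref{lem:gs} therefore finds $f_1$, and the verification succeeds.
\end{proof}

\subsection{Robustness guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Assume that the key is good.

\emph{First statement.} Let $u$ be rejected. By Proposition~\ref{prop:decode}, it matches none of the schedules used in $y$. Cut $y$ at its block boundaries. An optimal alignment cuts $u$ into corresponding consecutive pieces, whose edit distances to the pieces of $y$ sum to $\ed(y,u)$. Let $r_i$ be the distance between $w_i$ and its piece, and write $\eta_i=\eta(z_i,w_i)\le\ell$.

We claim that every complete frame in $y$ satisfies
\begin{equation}\label{eq:frame}
\sum_{i\in\text{frame}}(\eta_i-r_i)\le4\theta L .
\end{equation}
Let $v$ be the part of $u$ aligned with the frame. If $|v|>2L$, then $\sum r_i>L\ge\sum\eta_i$ and the claim holds. Otherwise $v$ is a window, so fewer than $\theta\lambda$ segments have their key tuple in $\cL(v)$. These segments contribute at most $\theta\lambda\cdot b\ell=\theta L$ to the sum.

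Now take a segment whose key tuple is not in $\cL(v)$. If its part of $v$ is longer than $2b\ell$, its contribution is negative. Otherwise, move each of its block boundaries in $v$ to the left, to the nearest position congruent modulo $\Delta$ to its first boundary. The order of the boundaries is preserved, and each moves by at most $\Delta-1\le\theta\ell$. Each piece thus changes by at most $2\theta\ell$ edits.

The new boundaries are admissible in Definition~\ref{def:match}, so fewer than $\theta b$ of the new pieces are accepted under their block keys. A rejected piece gives $\eta_i\le r_i+2\theta\ell$, and an accepted one gives $\eta_i-r_i\le\ell$. The segment therefore contributes at most $3\theta b\ell$. Summing over the segments proves \eqref{eq:frame}.

There are at most $n/L$ complete frames. The blocks outside them contain at most $2L\le\theta n$ tokens. Hence $\sum_i\eta_i-\ed(y,u)\le5\theta n$.

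\emph{Second statement.} The concatenation $v$ is a window, and the part coming from each segment has length at most $2b\ell$. At least $\theta\lambda$ segments contain at least $\theta b$ accepted strings, since otherwise fewer than $2\theta\lambda b$ strings would be accepted in total. As $\Delta=1$, the key tuples of these segments lie in $\cL(v)$. Proposition~\ref{prop:decode} now applies.
\end{proof}

\subsection{Unlearnability}

We first show that a text is unlikely to match a schedule that was never issued.

\begin{lemma}\label{lem:forge}
Fix $\sigma$, the $\Pi_j$, a window $v$ and a set $U$ of nonces. Suppose that the tape $\Phi(f_1)$ is uniformly random for each $f_1\in U$. With probability at least $1-2^{-D}$, no $f_1\in U$ has $Z_j(f_1)\in\cL(v)$ for $\theta\lambda$ or more indices $j$.
\end{lemma}

\begin{proof}
Fix $f_1\in U$ and condition on its noise vectors. The vectors $(f_2,\dots,f_s)(\sigma(j))$, for $j\in[\lambda]$, are uniform on $\F^{s-1}$ and $D$-wise independent. So the events $Z_j(f_1)\in\cL(v)$ are $D$-wise independent, and each has probability at most $|\cL(v)|/\lambda^{s-1}\le\lambda^{-2}$. Let $X$ count how many occur. Markov's inequality for $\binom XD$, together with $D\le\theta\lambda/2$, gives
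\[
\P[X\ge\theta\lambda]\le\frac{\binom\lambda D\lambda^{-2D}}{\binom{\lceil\theta\lambda\rceil}D}\le\Bigl(\frac{2}{\theta\lambda^2}\Bigr)^D .
\]
Summing over at most $\lambda^D$ nonces gives $(2/(\theta\lambda))^D\le2^{-D}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unlearn}]
Fix a learner. We change the experiment in four steps, each of which changes its output distribution negligibly.

\emph{Step 1: replace $\Phi$ by a random function.} Both algorithms are efficient and use $\Phi$ only as an oracle. This step follows from the pseudorandomness of $\Phi$.

\emph{Step 2: answer detection queries from a log.} The new detector accepts exactly the texts that match a previously issued schedule. Run the old and new experiments with the same randomness. If the key is good, Proposition~\ref{prop:decode} shows that they agree until some query matches $Z(f_1)$ for a nonce that has not yet been issued.

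In the new experiment, $\Phi$ is evaluated only on issued nonces. Conditionally on $\sigma$, the $\Pi_j$ and everything that precedes a query, its values on the other nonces are uniform. Lemma~\ref{lem:forge} thus applies to each of the polynomially many windows submitted. The experiments differ with probability at most $2^{-\lambda}+\mathrm{poly}(\lambda)2^{-D}$.

\emph{Step 3: use a fresh tape for each frame, and omit the reset of the noise.} Fresh tapes make a difference only if a nonce repeats, which has probability at most $\mathrm{poly}(\lambda)\lambda^{-D}$. Each $e_j$ is nonzero with probability at most $s\nu\le\theta/4$, independently. So a reset has probability $e^{-\Omega(\lambda)}$ per frame.

\emph{Step 4: make the schedules uniform.} The secret key is now used only to produce schedules. Given the samples of Assumption~\ref{as:prs} with $c=1/(2s+2)$, a distinguisher draws its own uniform bijections $\Pi'_j:\F^s\to\cK^b$. For each frame it takes $s$ unused samples, and it obtains $Z_j$ by applying $\Pi'_j$ to their $j$th entries. It can then simulate the generator and the log.

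If the samples are uniform, this is the one-time scheme. Suppose instead that they come from the permuted code. Replacing an entry by a uniform element has the same law as adding a uniform element before applying $\pi_j$. Moreover, the maps $\Pi'_j\circ(\pi_j,\dots,\pi_j)$ are independent uniform bijections, independent of $\sigma$. So the simulation is the experiment of Step 3. This proves unlearnability.

Finally, suppose that the block watermark is distortion-free. In the one-time scheme each block key is uniform and independent of the preceding text. The generated texts then have exactly the law given by $\cM$, which proves undetectability.
\end{proof}

\subsection{Type II error}

\begin{lemma}[Averaging over blocks]\label{lem:avg}
Suppose that Assumption~\ref{as:prs} holds. Let $X(z,h,w)$ be efficiently computable and bounded by a constant. Suppose that $\E X(z,h,w)\ge0$ for every history $h$, when $z$ is uniform and $w\sim\Gen(z,\cM,h)$. Fix a constant $\xi>0$ and a learner. Except with negligible probability, every run of $m\ge\lambda$ consecutive complete blocks of a response satisfies $\sum_iX(z_i,h_i,w_i)\ge-\xi m$.
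\end{lemma}

\begin{proof}
We may take $\xi$ rational. In the one-time scheme, each term has nonnegative mean given the prompt, the earlier blocks and their keys. By Lemma~\ref{lem:azuma}, a given run fails with probability $e^{-\Omega(\lambda)}$, and there are polynomially many runs. The learner receives the block keys, so it can test for a failure efficiently. Theorem~\ref{thm:unlearn} transfers the bound to \method.
\end{proof}

An excerpt of length $n\ge n_0$ has $m\ge\lambda$ complete blocks, and $n\ge m\ell\ge n-2\ell\ge(1-\theta)n$.

\begin{proof}[Proof of Theorem~\ref{thm:notradeoff}]
By decreasing $\varepsilon$ slightly we may take it rational. Choose a rational $0<\theta\le(\varepsilon-\varepsilon')/9$, and take the block watermark for $\beta=(\theta/33)^{1/\theta}$. Then \eqref{eq:alpha} holds. Since $\beta\le\theta$, we have $\E\eta\ge(\varepsilon-\theta)\ell$ after every history. Lemma~\ref{lem:avg} with $X=\eta-(\varepsilon-\theta)\ell$ and $\xi=\theta\ell$ gives
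\[
\sum_i\eta_i\ge(\varepsilon-2\theta)m\ell\ge(\varepsilon-3\theta)n .
\]
By Theorem~\ref{thm:robust}, $R(y)\ge(\varepsilon-8\theta)n>\varepsilon'n$. The remaining claims are Theorems~\ref{thm:quality} and~\ref{thm:unlearn}.
\end{proof}

\section{Analysis of the instantiations}\label{app:inst}

\subsection{Unigram-Watermark}

\begin{proof}[Proof of Corollary~\ref{cor:unigram}]
Let $n_v(u)$ be the number of occurrences of the token $v$ in $u$. For a green list $G$, put
\[
S(u)=\sum_{v\in\cV}\min\{n_v(u),B\}\bigl(\mathbf 1(v\in G)-\tfrac12\bigr).
\]
Accept when $|u|\le2\ell$ and $S(u)\ge\theta\ell$. The squared coefficients sum to at most $2\ell B$. Lemma~\ref{lem:azuma} gives $\alpha\le e^{-\theta^2\ell/B}\le(\theta/33)^{1/\theta}$.

One edit changes $S$ by at most $1$, so $\eta(G,w)\ge S(w)-\theta\ell$. Capping the counts discards $\mathrm{rep}_B(y)$ terms of size $1/2$. The block scores therefore sum to at least $|y|_G-n/2-\mathrm{rep}_B(y)/2$. Apply Theorems~\ref{thm:quality}, \ref{thm:robust} and~\ref{thm:unlearn}.
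\end{proof}

\subsection{Both quality guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:both}]
For a large absolute constant $C$, set
\[
\zeta=\frac\delta2,\quad \ell=\Bigl\lceil\Bigl(\frac C{\delta a}\Bigr)^5\Bigr\rceil,\quad \Lambda=6\ln\ell,\quad H=\Bigl\lceil\frac{8(\Lambda+1)}a\Bigr\rceil,\quad \tau=\frac{\zeta a\ell}{32},\quad\theta=\frac{\zeta a}{160(H+1)} .
\]
We have $H=O(a^{-1}\ln\ell)$ and $\theta^{-1}\ln(33/\theta)=O(\delta^{-1}a^{-2}\ln^2\ell)$. So for $C$ large enough,
\begin{equation}\label{eq:params}
H+1\le a\ell/8\qquad\text{and}\qquad\tau^2/\ell\ge\theta^{-1}\ln(33/\theta).
\end{equation}

\emph{The block watermark.} The key is a uniform table $g:\cV^H\times\cV\to\{0,1\}$. In a string $w$, the context of a position $t>H$ is $c_t=w_{t-H}\cdots w_{t-1}$. The position is \emph{fresh} if $t>H$ and $c_t\ne c_{t'}$ for all $H<t'<t$. At a fresh position of the current block, sample from
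\[
\hat p_t(v)=p_t(v)\bigl(1+\zeta(g(c_t,v)-\mu_t)\bigr),\qquad\mu_t=\sum_vp_t(v)g(c_t,v).
\]
At all other positions sample from $p_t$. The detector accepts $u$ when $|u|\le2\ell$ and
\[
S(u):=\sum_{t\text{ fresh in }u}\bigl(g(c_t,u_t)-\tfrac12\bigr)\ge\tau .
\]

\emph{Quality.} The two possible multipliers of $p_t(v)$ have ratio $1+\zeta/(1-\zeta\mu_t)\le1/(1-\zeta)\le e^\delta$. Hence the watermark is $\delta$-close.

The probability of a prefix $w_{<t}$ depends on $g$ only through the rows of earlier contexts. At a fresh position, the row $g(c_t,\cdot)$ is therefore uniform given $w_{<t}$. Averaging $\hat p_t$ over this row gives $p_t$, so the watermark is distortion-free. Under the same conditioning $\mu_t$ has mean $1/2$ and variance $\|p_t\|_2^2/4$, and so
\begin{equation}\label{eq:drift}
\E\bigl[g(c_t,w_t)-\tfrac12\bigm|w_{<t}\bigr]=\zeta\,\E[\mu_t(1-\mu_t)\mid w_{<t}]=\zeta a_t/4 .
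\end{equation}

\emph{Type I error.} For a fixed $u$ with $|u|\le2\ell$, the score is a sum of at most $2\ell$ independent fair terms $\pm1/2$. Thus $\alpha\le e^{-\tau^2/\ell}$, and \eqref{eq:params} gives \eqref{eq:alpha}.

\emph{Radius.} Each context that occurs contributes $\pm1/2$ to $S$, according to the token after its first occurrence. An edit removes at most $H+1$ entries from the sequence of $(H+1)$-grams and adds at most $H+1$, leaving the others in order. It therefore changes the contributions of at most $2H+2$ contexts, each by at most $1$. Consequently
\begin{equation}\label{eq:rad}
\eta(g,w)\ge\frac{S(w)-\tau}{2H+2}.
\end{equation}

\emph{Little entropy is spent at repeated contexts.} By distortion-freeness we can compute under the law of $\cM$. Note that $\max_vp_t(v)\le\sqrt{1-a_t}\le e^{-a_t/2}$. Fix $H<t'<t\le\ell$, and for $0\le i\le H$ let
\[
V_i=\mathbf 1\bigl(w_{t-H+j}=w_{t'-H+j}\text{ for all }0\le j<i\bigr)\,\exp\Bigl(\frac12\sum_{j=0}^{i-1}a_{t-H+j}\Bigr).
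\]
The token $w_{t'-H+i}$ is known before $w_{t-H+i}$ is drawn, so $V_i$ is a nonnegative supermartingale with $V_0=1$. By Markov's inequality,
\[
\P\Bigl[c_t=c_{t'}\text{ and }\sum_{j=t-H}^{t-1}a_j\ge\Lambda\Bigr]\le e^{-\Lambda/2}=\ell^{-3}.
\]
With probability at least $1-1/\ell$, this happens for no pair $(t',t)$.

Suppose that it happens for no pair. Divide the positions $H+1,\dots,\ell$ into at most $\ell/H$ intervals of length at most $H$. If $t$ is the last non-fresh position of an interval, the other non-fresh positions of that interval lie in $[t-H,t-1]$. So the non-fresh positions of the interval have total $a_j$ at most $\Lambda+1$. Adding the first $H$ positions and the exceptional event, we get
\[
\E\sum_{t\text{ not fresh}}a_t\le H+1+\frac{(\Lambda+1)\ell}H\le\frac{a\ell}4 .
\]

\emph{Conclusion.} By this bound and \eqref{eq:drift}, the variable
\[
X=S(w)-\frac\zeta4\Bigl(\sum_{t=1}^\ell a_t-\frac{a\ell}4\Bigr)
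\]
has nonnegative mean after every history. Apply Lemma~\ref{lem:avg} with $\xi=\zeta a\ell/64$. The complete blocks of an excerpt as in the theorem have total $a_t$ at least $an-2\ell$. Hence
\[
\sum_iS(w_i)\ge\frac\zeta4\Bigl(\frac{3an}4-2\ell\Bigr)-\frac{\zeta an}{64}\ge\frac{5\zeta an}{32}.
\]
Since $m\tau\le\zeta an/32$, inequality \eqref{eq:rad} gives $\sum_i\eta_i\ge\zeta an/(16(H+1))$. Theorem~\ref{thm:robust} now yields
\[
R(y)\ge\frac{\zeta an}{32(H+1)} .
\]
This is the stated bound, because $H+1=O(a^{-1}\ln(2/(\delta a)))$. Theorems~\ref{thm:quality} and~\ref{thm:unlearn} give the other properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $p^{(r)}\propto pe^{r\psi}$ for $r\in[0,1]$, where $\psi$ takes values in $[0,\delta]$. For a set $A$, the derivative of $p^{(r)}(A)$ in $r$ is the covariance of $\mathbf 1_A$ and $\psi$ under $p^{(r)}$. By Cauchy--Schwarz its absolute value is at most $\delta/4$. So a distribution that is $\delta$-close to $p$ is within $\delta/4$ of it in total variation.

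At each step, couple the watermarked token $y_t$ maximally with a token $u_t$ whose conditional law, given the key and both pasts, is $p$. The text $u$ is then independent of the key, so it is accepted with probability at most $\alpha'$. By Lemma~\ref{lem:azuma}, $y$ and $u$ differ in more than $(\delta/4+\xi)n$ positions with probability at most $e^{-2\xi^2n}$.
\end{proof}

\subsection{Bounded-context models}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $E_n=\min_u\max_c\E_c\,\ed(Y_{1:n},u)$. Concatenating minimizers shows that $E_{n+m}\le E_n+E_m$. By Fekete's lemma the limit exists and $E_n\ge\varepsilon_\cM n$. Taking $u$ empty shows that $\varepsilon_\cM\le1$.

Two copies of the model, started from different contexts, can be coupled so that at each step both emit a designated token with probability at least $2^{-P}$. After $W$ such steps in a row their contexts agree, and we let them evolve identically from then on. The expected number of positions at which they ever differ is at most $C_\cM=W2^{PW}$.

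This has two consequences for any fixed $u$. First, $\E_c\,\ed(Y_{1:n},u)$ varies by at most $C_\cM$ with $c$, so it is always at least $\varepsilon_\cM n-C_\cM$. Second, each increment of the Doob martingale of $\ed(Y_{1:n},u)$ lies in an interval of length $C_\cM+1$ determined by the past. Lemma~\ref{lem:azuma} gives
\begin{equation}\label{eq:conc}
\P_c\bigl[\,|\ed(Y_{1:n},u)-\E_c\,\ed(Y_{1:n},u)|\ge r\bigr]\le2\exp\Bigl(-\frac{2r^2}{n(C_\cM+1)^2}\Bigr).
\end{equation}

\emph{First statement.} Choose a rational $0<\theta\le(\varepsilon_\cM-\varepsilon)/8$. Let the block key $z$ consist of the $P\ell$ random bits needed to run the model for $\ell$ steps, and let $w_c(z)$ be the block that they produce from the context $c$. The generator outputs $w_c(z)$ for the current context, so it is distortion-free. The detector accepts $u$ if
\[
\ed(w_c(z),u)\le(\varepsilon_\cM-\theta)\ell\quad\text{for some }c\in\cV^W .
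\]
Accepted strings have length at most $2\ell$. By \eqref{eq:conc} and the lower bound on the mean, $\alpha\le2N^We^{-\Omega(\ell)}$. Hence \eqref{eq:alpha} holds for a large constant $\ell$. Every generated block has radius at least $(\varepsilon_\cM-\theta)\ell$. Theorem~\ref{thm:robust} gives $R(y)\ge(\varepsilon_\cM-7\theta)n>\varepsilon n$, and Theorem~\ref{thm:unlearn} gives the other properties.

\emph{Second statement.} Fix $m$ with $E_m<\varepsilon m$. Let $u^{(n)}$ consist of $\lfloor n/m\rfloor$ copies of a minimizer for $E_m$. For every context,
\[
\E_c\,\ed(Y_{1:n},u^{(n)})\le nE_m/m+m .
\]
By \eqref{eq:conc}, an unwatermarked response is within $\varepsilon n$ edits of $u^{(n)}$ with probability $1-e^{-\Omega(n)}$. This event can be tested in polynomial time. By undetectability, it also holds for a watermarked response except with negligible probability. The fixed text $u^{(n)}$ is rejected except with negligible probability, so $R(y)\le\varepsilon n$.
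\end{proof}

\section{Technical lemmas}

\begin{lemma}[Polynomial reconstruction \citep{gs}]\label{lem:gs}
Suppose that we are given $m$ distinct points of $\F^2$, whose first coordinates need not be distinct, and integers $D\ge2$ and $t>\sqrt{Dm}$. Then all polynomials of degree less than $D$ whose graph contains at least $t$ of the points can be listed in time polynomial in $m$ and $|\F|$.
\end{lemma}

\begin{lemma}[Azuma--Hoeffding]\label{lem:azuma}
Let $X_1,\dots,X_m$ be adapted to a filtration. Suppose that, given the past, $X_i$ has nonnegative mean and lies in an interval of length at most $c_i$, where $c_i$ is deterministic. Then for every $r>0$,
\[
\P\Bigl[\sum_iX_i\le-r\Bigr]\le\exp\Bigl(-\frac{2r^2}{\sum_ic_i^2}\Bigr).
\]
\end{lemma}

\end{document}
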